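# Tail Adaptivity with Multiple Learning Rates: Second-Order Quantile Bounds Beyond the Maximum Loss Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Squint+L algorithm of Mhammedi, Koolen and van Erven (2019) achieves a second-order quantile regret bound without knowing the range of the losses. However, its bound multiplies the complexity of the comparator by the largest range ever observed, which can be ruinous when large losses are rare. We replace this product by a term that measures only the weighted tails of the instantaneous regrets. The new bound holds for every loss sequence and every comparator, and the algorithm takes only a prior as input. For a comparator of complexity $\Gamma$, the range term drops from $\Gamma$ times the largest range to the sum of the $\Gamma$ largest ranges. If the losses have an $\alpha$-th moment of size $\sigma^\alpha$, with both parameters unknown, it drops to $\sigma T^{1/\alpha}\Gamma^{1-1/\alpha}$ in expectation. Fast rates under a Bernstein condition follow without any boundedness assumption. Lower bounds show that both replacements for the range term are tight.

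## 1. Introduction

We study prediction with expert advice over $T$ rounds. In round $t$ a learner chooses a distribution $p_t$ on $K$ experts and then observes a loss vector $l_t\in\mathbb R^K$. Its instantaneous regret to expert $k$ is $r_t^k=\langle p_t,l_t\rangle-l_t^k$. For a comparator distribution $\rho$, the regret and the variance are

$$R_T^\rho=\sum_{t=1}^T\sum_k\rho_k r_t^k,\qquad V_T^\rho=\sum_{t=1}^T\sum_k\rho_k (r_t^k)^2 .$$

Second-order quantile bounds control $R_T^\rho$ through $V_T^\rho$ and the divergence $\mathrm{KL}(\rho\|\pi)$ from a prior $\pi$ (Koolen and van Erven, 2015). The variance yields fast rates on easy data. The divergence rewards a good prior, or the presence of many good experts. Let $b_t=\max_k|r_t^k|$ be the range in round $t$, and let $B_T=\max_{t\le T}b_t$. Mhammedi et al. (2019, Section 2) prove that Squint+L, which is not told $B_T$, guarantees for all $\rho$

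$$R_T^\rho\le 2\sqrt{V_T^\rho}\,\bigl(1+\sqrt{2\Gamma}\bigr)+10B_T(\Gamma+\ln 2)+4B_T,\qquad \Gamma=\mathrm{KL}(\rho\|\pi)+O(\ln\ln T).\tag{1}$$

The weak point of (1) is the product $B_T\Gamma$. It can be inflated by a single outlier, even one that hits an expert of negligible weight. For losses with bounded second moments, $\mathbb E B_T$ can be of order $\sqrt{KT}$ (Moulin et al., 2025), which cancels the benefit of both the variance and the divergence. Mhammedi et al. close by asking when infrequent large ranges can be exploited, and which individual-sequence counterparts of heavy-tailed martingale inequalities exist.

**Main Contributions.** We give such a counterpart that keeps both forms of adaptivity in (1). Our algorithm, Squint+T, satisfies on every sequence, for all $\rho$ and all scales $s$,

$$R_T^\rho=O\Bigl(\frac{V_T^\rho}{s}+s\Gamma+\sum_{t=1}^T\tau_t(s)+\varepsilon_T\Bigr)$$

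(Theorem 5). The tail term $\tau_t(s)$ involves only the instantaneous regrets larger than $s$ in magnitude, averaged with weights that are fixed before round $t$. The start-up term $\varepsilon_T$ is at most $\sum_t b_t/t^2$, and under a moment condition its expectation is bounded independently of $K$ and $T$. The consequences for the range term are as follows, up to constants.

| Losses | Range term in (1) | Squint+T |
|---|---|---|
| Arbitrary | $B_T\Gamma$ | Sum of the $\lceil\Gamma\rceil$ largest $b_t$ |
| $\alpha$-th moment $\sigma^\alpha$, $\alpha>1$ | Up to $\sigma(KT)^{1/\alpha}\Gamma$ | $\sigma T^{1/\alpha}\Gamma^{1-1/\alpha}$ |
| Bernstein condition only | Up to order $\sqrt{KT}\,\Gamma$ | Absorbed by the fast rate |

The coefficient of $\sqrt{V_T^\rho\,\mathrm{KL}(\rho\|\pi)}$ also falls from $2\sqrt2$ to $2$. We prove matching lower bounds for the first two rows. One of them also shows that measuring the tails under $p_t$ alone cannot work.

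The improvement has two costs. Our $\ln\ln T$ term has a larger constant than that of Squint+L and is not data-dependent, and our predictions have no closed form.

**Related Work.** The closest results concern heavy-tailed losses with a uniform prior. Moulin et al. (2025) prove the individual-sequence bound

$$R_T^k=O\Bigl(\sqrt{(V_T^k+\bar V_T)\ln(KT)}\Bigr),\qquad \bar V_T=\sum_{t=1}^T\sum_j p_t^j(r_t^j)^2,\tag{2}$$

and derive worst-case and gap-dependent rates under second moments. Shibukawa and Ito (2026) show that the minimax pseudo-regret for $\alpha\in(1,2]$ is of order $\sigma T^{1/\alpha}(\ln K)^{1-1/\alpha}$, and attain it without knowing $\alpha$ or $\sigma$. Their adaptive best-of-both-worlds algorithm pays $\ln(KT)$. These are not quantile bounds, and the obstacle is real: Theorem 10 shows that (2) becomes unachievable if $\ln K$ is replaced by $\ln(1/\pi_k)$. The recent second-order quantile bounds of Freund et al. (2026) and Luo (2026) use other notions of variance and concern bounded losses.

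Our construction uses several known ideas. The multiplicative update is Prod (Cesa-Bianchi et al., 2007). Aggregating learners with weights tilted by their learning rates comes from Gaillard et al. (2014), Squint and MetaGrad (van Erven and Koolen, 2016). A moving window of active rates appears in Mhammedi et al. (2019). Moulin et al. truncate regrets coordinatewise, and Shibukawa and Ito use a quadratic-to-linear penalty. Our normalising shift is that of multi-scale mirror descent (Bubeck et al., 2019), and keeping it within a budget imitates AdaHedge (van Erven et al., 2011). The new ingredient is a master that lets learners with unsafe learning rates keep running, at an overhead that even the simplest comparator can afford.

**Outline.** Section 2 presents Squint+T and its regret bound. Section 3 derives the consequences, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

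**Problem Setting and Notation.** The prior $\pi$ has full support, and the losses may be chosen adaptively. We write $R_T^k$ and $V_T^k$ when $\rho$ is a point mass on $k$. For a distribution $\mu$ on the experts, let $\mathbb E_\mu[\varphi(r_t)]=\sum_k\mu_k\varphi(r_t^k)$, so that $\mathbb E_{p_t}[r_t]=0$. We write $x_+=\max\{x,0\}$ and $[x]_s=\max\{-s,\min\{x,s\}\}$. The grid of scales is $\mathcal G=\{2^i:i\in\mathbb Z\}$. Finally,

$$Q_t(\mu,s)=\mathbb E_\mu\bigl[r_t^2\,\mathbf 1\{|r_t|>s\}\bigr],\qquad L_T=3+\log_2\log_2(2T),\qquad \Gamma_T^\rho=\mathrm{KL}(\rho\|\pi)+64L_T .$$

## 2. A Tail-Adaptive Second-order Quantile Method for Experts

### 2.1 The Squint+L Algorithm

Squint+L gives each pair of an expert $k$ and a learning rate $\eta$ a weight of the form $e^{\eta R^k-\eta^2V^k}$, computed on rescaled losses. Its analysis needs $\eta r_t^k\ge-1/2$ for every expert, so it keeps only the rates $\eta\le1/(2B_t)$. One large observation therefore removes all large rates permanently. The usual cost $\Gamma/\eta$ is then at least of order $B_T\Gamma$.

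### 2.2 Tail-Adaptive Squint

Squint+T has a *worker* for each scale $s\in\mathcal G$, and a *master* that combines the workers. Workers never restart or slow down. After large losses, the master only lowers the rate at which it updates its own weights on them.

**Workers' Predictions.** Worker $s$ runs Prod on the clipped regrets of the master. Its prediction and its average clipped regret are

$$q_t^s(k)\propto\pi_k\prod_{u<t}\Bigl(1+\frac{[r_u^k]_s}{2s}\Bigr),\qquad y_t^s=\mathbb E_{q_t^s}\bigl[[r_t]_s\bigr].$$

Let $h_s(x)=2s\ln(1+x/(2s))$ and $\psi_s(x)=\min\{2x^2/(5s),|x|\}$.

**Lemma 1.** For every $s\in\mathcal G$ and every $\rho$,

$$R_T^\rho\le\sum_{t=1}^T\mathbb E_\rho[\psi_s(r_t)]+2s\,\mathrm{KL}(\rho\|\pi)+\sum_{t=1}^T h_s(y_t^s).$$

The master must control the last sum for all $s$ at once. To detect which scales need attention, it computes

$$M_t=\max\{s\in\mathcal G: y_t^s>s/t^2\},$$

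with $M_t=0$ if the set is empty. Since $y_t^s\le b_t$, we have $M_t\le t^2b_t$. The start-up term is

$$\varepsilon_T=\sum_{t=1}^T M_t/t^4\le\sum_{t=1}^T b_t/t^2\le 2B_T .$$

**Master's Predictions.** Time is divided into phases $j=0,1,\dots$. Phase $j$ has parameters $\gamma=2^{j+2}$ and $N=2^\gamma$, and ends with round $2^{N/8}$. In each phase the master runs Algorithm 1 afresh.

The master maintains a *cap* $c\in\mathcal G\cup\{0\}$. It keeps a weight $W_s$ and a rate $\eta_s$ for each worker in an active set $\mathcal A(c)$, where

$$\mathcal A(c)=\{s\in\mathcal G:2^{-N}c\le s\le2^Nc\},\qquad \eta_s=\frac1{2\max\{s,c\}} .$$

---

**Algorithm 1: The master of Squint+T in one phase.** Start with $c=\Lambda=0$. In each round $t$:

1. If $c=0$, play $p_t=\pi$. Otherwise play $p_t\propto\sum_{s\in\mathcal A(c)}\eta_sW_sq_t^s$.

2. Observe $l_t$. For $s\in\mathcal A(c)$, let $z_t^s=\mathbb E_{q_t^s}\bigl[[r_t]_{\max\{s,c\}}\bigr]$. Let the *shift* $\lambda_t$ be the least $\lambda\ge0$ such that
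$$\sum_{s\in\mathcal A(c)}W_s(1+\eta_sz_t^s)e^{-\eta_s\lambda}\le\sum_{s\in\mathcal A(c)}W_s .$$

3. If $M_t\le2^Nc$ and $\Lambda+\lambda_t\le\gamma c$, the round is *ordinary*. Set $W_s\leftarrow W_s(1+\eta_sz_t^s)e^{-\eta_s\lambda_t}$ for $s\in\mathcal A(c)$. Set $\Lambda\leftarrow\Lambda+\lambda_t$ and $J_t=0$.

4. Otherwise the round is *closing*.
   - Let $\theta_t$ be the least $\theta\in\mathcal G$ with $\theta\ge c$ and $\sum_{s\in\mathcal A(c),\,s>\theta}W_s\eta_sz_t^s\le1$. If $c=0$, let $\theta_t=0$.
   - For active $s>\theta_t$, set $W_s\leftarrow W_s(1+\eta_sz_t^s)$. The other active workers are *skipped*.
   - Let $J_t=\sqrt{c\,\theta_t}/N^3$. Let $c'$ be the least element of $\mathcal G$ that is at least $\max\{2c,J_t,2^{-N}M_t\}$.
   - For $s\in\mathcal A(c')$, set $W_s\leftarrow(1-1/N)W_s$ if $s\in\mathcal A(c)$ and $s>c'$. Otherwise set $W_s\leftarrow1$.
   - Set $c\leftarrow c'$ and $\Lambda\leftarrow0$.

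---

The shift compensates for clipping and is charged to all active workers. Its budget $\gamma c$ has $\gamma=O(L_T)$, so it does not depend on the comparator. In a closing round no shift is paid, and the master instead withholds the updates that would create too much weight. The geometric mean in $J_t$ ensures that a worker above the cap is skipped only $O(\gamma)$ times.

The analysis has three steps. First, the total weight stays small.

**Lemma 2.** At the start of every round, $\Phi:=\sum_{s\in\mathcal A(c)}W_s\le3N^2$.

Second, shifts and jumps are controlled by tails. Let $c_t$ be the cap at the start of round $t$, and define

$$\delta_t(s)=\max\bigl\{\lambda_t\mathbf 1\{c_t\ge s\},\ \gamma J_t\mathbf 1\{J_t>\max\{2c_t,s\}\}\bigr\},\qquad e_t^s=\mathbb E_{q_t^s}[(-r_t-s)_+].$$

**Lemma 3.** Consider a round that starts with cap $c>0$ and weights $W_s$.

(a) We have $\min\{\lambda_t,2c\}\le4\,\mathbb E_{p_t}[(-r_t-c)_+]$ and $\lambda_t\le\min\{b_t,Q_t(p_t,c)/c\}$.

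(b) For $v>0$, let $\mu_t^v\propto\sum_s\eta_sW_se^{-\eta_sv}q_t^s$. If $\lambda_t>v$, then $\mathbb E_{\mu_t^v}[(r_t)_+]>v$.

(c) Let $\nu_t\propto\sum_sW_sq_t^s$. If $J_t>2c$, then $\gamma J_t\le\min\bigl\{\mathbb E_{\nu_t}[(r_t)_+],\sqrt{\mathbb E_{p_t}[r_t^2]}\bigr\}$.

Consequently, $\delta_t(s)\le\min\{b_t,Q_t(p_t,s)/s\}$ for every round $t$ and every $s\in\mathcal G$.

Third, the master competes with every worker, whether active or not.

**Lemma 4.** For every $s\in\mathcal G$,

$$\sum_{t=1}^Th_s(y_t^s)\le128\,sL_T+\sum_{t=1}^T\bigl(20\,\delta_t(s)+2e_t^s\bigr)+\varepsilon_T .$$

These lemmas give our main result.

**Theorem 5.** On every loss sequence, Squint+T guarantees, simultaneously for all $T$, all $\rho$ and all $s\in\mathcal G$,

$$R_T^\rho\le\sum_{t=1}^T\mathbb E_\rho[\psi_s(r_t)]+2s\,\Gamma_T^\rho+22\sum_{t=1}^T\tau_t(s)+\varepsilon_T,$$

where

$$\tau_t(s)=\min\Bigl\{b_t,\ \frac{Q_t(p_t,s)+Q_t(q_t^s,s)}{s}\Bigr\}.$$

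The first sum is at most $2V_T^\rho/(5s)$, and $\tau_t(s)=0$ whenever $b_t\le s$.

The bound pairs an observed variance with a second moment under weights fixed in advance. The same pairing replaces boundedness in martingale inequalities such as those of Bercu and Touati (2008). Here the second moment is needed only above the level $s$.

**Remark 6 (Computation).** There are at most $2N+1=O(\ln^2T)$ active workers, and $\lambda_t$ solves a monotone scalar equation. Computing $M_t$ involves finitely many workers, because scales $s\ge t^2b_t$ cannot qualify, and all workers below the smallest nonzero $|r_u^k|$ seen so far make the same predictions. A worker can be rebuilt from the history when it is first needed, so each worker ever consulted costs $O(KT)$ operations in total.

## 3. Consequences for Rare Large Losses

### 3.1 Individual Sequences

Let $H_m$ be the sum of the $m$ largest numbers among $b_1,\dots,b_T$, or of all of them if $m>T$.

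**Corollary 7.** For every $\rho$, with $\Gamma=\Gamma_T^\rho$, Squint+T guarantees

$$R_T^\rho\le2\sqrt{V_T^\rho\,\Gamma}+\min\bigl\{28H_{\lceil\Gamma\rceil},\ 4B_T\Gamma+2B_T\bigr\}.$$

The second option recovers the form of (1), with smaller coefficients on the divergence. The first can be smaller by a factor of order $\Gamma$. For example, if $n$ rounds have range at most $B$ and the others have range at most $1$, it is $O(nB+\Gamma)$, compared with $O(B\Gamma)$ in (1).

### 3.2 Heavy-Tailed Losses

Now let the losses be an adapted random process, and let $\mathbb E_{t-1}$ denote expectation given the past. No independence across rounds or experts is assumed. Suppose that, for some $\alpha>1$ and $\sigma>0$ unknown to the learner,

$$\mathbb E_{t-1}|l_t^j-l_t^k|^\alpha\le\sigma^\alpha\qquad\text{for all }t,j,k.\tag{3}$$

**Corollary 8.** Assume (3). Fix $\kappa\ge0$ and let $\Gamma=\kappa+64L_T$. Then

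$$\mathbb E\Bigl[\sup_{\rho:\,\mathrm{KL}(\rho\|\pi)\le\kappa}\Bigl(R_T^\rho-2\sqrt{V_T^\rho\,\Gamma}\Bigr)\Bigr]\le\frac{116\,\alpha}{\alpha-1}\,\sigma T^{1/\alpha}\Gamma^{1-1/\alpha}.$$

If $\alpha\le2$, the right-hand side also bounds $\mathbb E R_T^\rho$ for every fixed $\rho$ with $\mathrm{KL}(\rho\|\pi)\le\kappa$.

The first statement allows the comparator to be chosen in hindsight. The second extends the minimax rate of Shibukawa and Ito (2026) to arbitrary priors and quantiles, with $\kappa+O(\ln\ln T)$ in place of $\ln K$.

### 3.3 Fast Rates Without Boundedness

Fix an expert $k^*$, and suppose the excess losses $x_t^k=l_t^k-l_t^{k^*}$ are integrable. The Bernstein condition with parameters $B_*>0$ and $\beta\in(0,1]$ requires

$$\mathbb E_{t-1}[x_t^k]\ge0,\qquad\mathbb E_{t-1}[(x_t^k)^2]\le B_*\bigl(\mathbb E_{t-1}[x_t^k]\bigr)^\beta\qquad\text{for all }t,k.\tag{4}$$

**Corollary 9.** Assume only (4), and let $\Gamma=\ln(1/\pi_{k^*})+64L_T$. Then, with a universal constant,

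$$\mathbb E R_T^{k^*}=O\Bigl((B_*\Gamma)^{\frac1{2-\beta}}\,T^{\frac{1-\beta}{2-\beta}}\Bigr).$$

Koolen et al. (2016) derive this rate from second-order bounds for bounded losses. Here no moment beyond the second is needed. For instance, (3) with $\alpha=2$ and a gap $\Delta$ between the conditional means gives $O\bigl(\sigma^2(\ln(1/\pi_{k^*})+\ln\ln T)/\Delta\bigr)$. For the uniform prior, Moulin et al. (2025) obtain $O(\sigma^2\ln(KT)/\Delta)$, and Shibukawa and Ito (2026) reach a doubly logarithmic overhead with a separate algorithm for i.i.d. losses.

## 4. Lower Bounds

To show that a range term is necessary, we must force large regret while keeping the variance small. Both results below concern deterministic algorithms that output distributions $p_t$.

### 4.1 The Sum of the Largest Ranges

The first construction sets one distinguished expert against a large group. Marinov and Zimmert (2021) use a related conflict between simple and complex comparators for bounded losses.

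**Theorem 10.** Let $A\ge1$ and $1=a_1\ge\dots\ge a_m>0$, with $S=\sum_ia_i\ge100A^2$. Suppose an algorithm for the experts $0,1,\dots,2^m$ guarantees

$$R_T^0\le A\Bigl(\sqrt{V_T^0+\bar V_T}+B_T\Bigr)\quad\text{on all sequences of length }T\le2m^2.\tag{5}$$

Then on some such sequence there is an expert $k\ge1$ with

$$R_T^k\ge S/8,\qquad V_T^k+\bar V_T\le100A^2,\qquad\sum_tb_t\le5S/4 .$$

The sequence has at most $m$ exceptional rounds, the $i$-th of which has $b_t\le a_i$. All other rounds have $b_t\le1/(4S)$.

Put prior mass $1/2$ on expert $0$ and spread the rest uniformly. Any algorithm with a guarantee of the form (1) then satisfies (5) with $A=O(\ln\ln m)$, while expert $k$ has $\Gamma=\Theta(m)$. Thus $\sqrt{(V_T^k+\bar V_T)\Gamma}=O(A\sqrt m)$, whereas $R_T^k\ge S/8\ge H_{\lceil\Gamma\rceil}/10$. The range term in Corollary 7 is therefore necessary, up to a constant, for every profile with $S\gg A\sqrt m$.

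Taking all $a_i=1$ has two further consequences. The term $Q_t(q_t^s,s)$ cannot be deleted from Theorem 5, and no algorithm achieves (2) with $\ln(T/\pi_k)$ in place of $\ln(KT)$. Either guarantee would imply (5) with $A=O(\sqrt{\ln m})$, and would then give $R_T^k=O(A\sqrt m)$. For large $m$ this contradicts $R_T^k\ge m/8$.

### 4.2 The Moment Term

The second construction eliminates experts by rare spikes, as in Shibukawa and Ito (2026). We additionally balance the spikes so that the learner's variance is small.

**Theorem 11.** Let $\alpha>1$, $\sigma>0$, $T\ge16$ and $T^4\le K\le2^T$. For every algorithm there is a loss process satisfying (3) under which, surely, some expert $k$ has

$$R_T^k\ge\tfrac1{20}\,\sigma T^{1/\alpha}(\log_2K)^{1-1/\alpha}\qquad\text{and}\qquad V_T^k\le3(R_T^k)^2/T .$$

For the uniform prior and $\kappa=\ln K$ we have $\Gamma=O(\ln K)$. If $\Gamma\le T/(12A^2)$, then $R_T^k-A\sqrt{V_T^k\Gamma}\ge R_T^k/2$. So in this regime Corollary 8 is tight for each fixed $\alpha$, even if its coefficient $2$ is replaced by any constant $A$.

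## 5. Conclusion

Second-order quantile bounds need not pay the maximum range once per unit of comparator complexity. A single algorithm can pay for weighted tails instead, and so adapt to outliers, unknown moments and Bernstein conditions. Quantile adaptivity does affect the form of the answer, since the tails cannot be measured under the learner's own weights alone.

We have treated only the expert setting of Mhammedi et al. (2019). It remains open whether Theorem 5 can be achieved in $O(K)$ time per round, and whether $L_T$ can be replaced by a data-dependent quantity that stays bounded on easy data.

## References

- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. *JMLR*, 2019.
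- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- T. van Erven, P. Grünwald, W. M. Koolen and S. de Rooij. Adaptive Hedge. *NeurIPS*, 2011.
- T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.
- Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- W. M. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.
- H. Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.
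- T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- Z. Mhammedi, W. M. Koolen and T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. *COLT*, 2019.
- A. Moulin, E. Esposito and D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. *NeurIPS*, 2025.
- Y. Shibukawa and S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.

## Appendix A. Proofs of Section 2

In every phase, $\gamma\ge4$ and $N\ge16$. We will use

$$\gamma/N\le1/4,\qquad2\ln(3N^2)\le3.4\gamma,\qquad10\gamma\le2^{N/2}.$$

Since $4s(u-s)\le u^2$ for all $u$, we also have, for every distribution $\mu$,

$$4\,\mathbb E_\mu[(-r_t-s)_+]\le Q_t(\mu,s)/s.\tag{6}$$

**Proof of Lemma 1.** The normalisers of $q_t^s$ telescope. By Jensen's inequality,

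$$\sum_th_s(y_t^s)=2s\ln\sum_k\pi_k\exp\Bigl(\frac1{2s}\sum_th_s([r_t^k]_s)\Bigr)\ge\sum_t\mathbb E_\rho\bigl[h_s([r_t]_s)\bigr]-2s\,\mathrm{KL}(\rho\|\pi).$$

It remains to show $x-h_s([x]_s)\le\psi_s(x)$. By homogeneity, take $s=1$.

- For $|x|\le1$, the left side is $x^2\int_0^1\frac{v\,dv}{2+vx}\le(2\ln2-1)x^2\le\frac25x^2=\psi_1(x)$.
- For $x<-1$, it is $x+2\ln2<\frac25\le\psi_1(x)$.
- For $x>1$, it is $x-2\ln\frac32\le x-\frac58\le\min\{\frac25x^2,x\}$. ∎

**Proof of Lemma 2.** Initially $\Phi=0$. Weights stay positive because $|\eta_sz_t^s|\le1/2$. An ordinary round does not increase $\Phi$. In a closing round the updates add at most $1$, the retained weights are multiplied by $1-1/N$, and at most $2N+1$ weights are set to $1$. The new total is at most $(1-1/N)(3N^2+1)+2N+1\le3N^2$. ∎

**Proof of Lemma 3.** We drop the index $t$. Let $Z=\sum_s\eta_sW_s\le\Phi/(2c)$. Define a distribution on pairs by $P(s,k)=\eta_sW_sq^s(k)/Z$. Its marginal on $k$ is $p$. Under $P$, write $\eta=\eta_s$ and $x=[r^k]_{\max\{s,c\}}$.

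(a) Assume $\lambda>0$, since otherwise there is nothing to prove. Put $w=e^{-\eta\lambda}$ and $D=(1-w)/\eta$. The quantity $D$ is decreasing in $\eta$, and $\eta\le1/(2c)$. Hence

$$D\ge2c\,(1-e^{-\lambda/(2c)})\ge\tfrac12\min\{\lambda,2c\}.$$

Also $D\ge\lambda w$, because $e^{\eta\lambda}-1\ge\eta\lambda$.

By continuity, the inequality defining $\lambda$ is an equality. Dividing it by $Z$, and then substituting $w=1-\eta D$, gives

$$\mathbb E_P[xw]=\mathbb E_P[D]\qquad\text{and}\qquad\mathbb E_P[x]=\mathbb E_P[(1+\eta x)D].\tag{7}$$

We have $1+\eta x\ge1/2$, $x\le r^k+(-r^k-c)_+$ and $\mathbb E_p[r]=0$. The second identity in (7) therefore yields $\frac14\min\{\lambda,2c\}\le\mathbb E_p[(-r-c)_+]$. The first yields $\lambda\mathbb E_P[w]\le\mathbb E_P[xw]\le b\,\mathbb E_P[w]$, so $\lambda\le b$.

If $\lambda\le2c$, then $\lambda\le Q(p,c)/c$ follows from (6). If $\lambda>2c$, we claim that

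$$xw\le\frac D2+\frac{x^2\mathbf 1\{x>c\}}{2\lambda}.$$

For $x\le c$, this holds because $xw\le\lambda w/2$. For $x>c$, it holds because $xw\le\lambda w^2/2+x^2/(2\lambda)$ and $w\le1$. Note that $x>c$ implies $r^k\ge x$. Taking expectations and using (7), we get $\mathbb E_P[D]\le Q(p,c)/\lambda$. Since $D\ge c$ in this case, $\lambda\le Q(p,c)/c$.

(b) If $\lambda>v$, the inequality defining $\lambda$ fails at $v$. Dividing by $Z$ gives

$$\mathbb E_P[xe^{-\eta v}]>\mathbb E_P\bigl[(1-e^{-\eta v})/\eta\bigr]\ge v\,\mathbb E_P[e^{-\eta v}].$$

The claim follows from $x\le(r^k)_+$.

(c) If $J>2c$, then $\theta>c$, so $\theta/2\ge c$. Minimality of $\theta$ gives $\sum_{s\ge\theta}W_s\eta_sz^s>1$, where each $\eta_s\le1/(2\theta)$. Since $z^s\le\mathbb E_{q^s}[r_+]$,

$$\sqrt{c\theta}\le\theta\le\frac\Phi2\,\mathbb E_\nu[r_+].$$

By Cauchy–Schwarz and $(z^s)^2\le\mathbb E_{q^s}[r^2]$, we also have

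$$1<\Bigl(\sum_{s\ge\theta}W_s\eta_s\Bigr)\Bigl(\sum_sW_s\eta_s(z^s)^2\Bigr)\le\frac\Phi{2\theta}\,Z\,\mathbb E_p[r^2]\le\frac{\Phi^2}{4c\theta}\,\mathbb E_p[r^2].$$

Thus $\sqrt{c\theta}\le\frac\Phi2\sqrt{\mathbb E_p[r^2]}$. Both claims follow, because Lemma 2 gives $\gamma\Phi/(2N^3)\le3/8$.

For the final statement, note that $\delta(s)=0$ if $c=0$. If $c\ge s$, part (a) gives $\lambda\le\min\{b,Q(p,s)/s\}$. If $J>\max\{2c,s\}$, put $v=\gamma J>4s$. Part (c) gives $v\le b$ and $v^2\le s^2+Q(p,s)$. Hence $Q(p,s)\ge v^2-s^2\ge vs$. ∎

**Proof of Lemma 4.** Fix $s$ and write $g_t=h_s(y_t^s)$, so that $g_t\le y_t^s\le s$. Consider one phase, truncated at round $T$. Until the last step, all sums are over this phase.

Call a maximal run of rounds with the same cap a *stage*, and let $\bar c$ be the cap of the last stage. Caps at least double, so their sum over the stages is at most $2\bar c$. In a stage with cap $c$, the shifts of the ordinary rounds sum to at most $\gamma c$. We split the phase into three consecutive, possibly empty, intervals.

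*Rounds with $s>2^Nc_t$.* If $y_t^s>s/t^2$ in such a round, then $M_t\ge s>2^Nc_t$. The round is then closing, and the next cap is at least $2^{-N}s$. So this happens at most once, and these rounds contribute at most $s(1+\sum_tt^{-2})\le3s$.

*Rounds with $c_t<s\le2^Nc_t$.* Here $z_t^s=y_t^s$ and $\eta_s=1/(2s)$, and $W_s=1$ at the start of the interval. The depth $d=\log_2(s/c_t)$ lies in $\{1,\dots,N\}$. It drops by at least one in each closing round, so there are at most $N$ closing rounds.

If $s$ is skipped, then $\theta_t\ge s$, so the next cap is at least $\sqrt{c_ts}/N^3$. The new depth $d'$ satisfies $d'\le d/2+3\gamma$, that is,

$$d'-6\gamma\le(d-6\gamma)/2 .$$

As $N=2^\gamma$, after $\gamma$ skips we have $d-6\gamma<1$, and at most $6\gamma$ further closing rounds are possible. So $s$ is skipped at most $7\gamma$ times.

Now follow $2s\ln W_s$ up to the start of the last round of the interval. An ordinary round adds $g_t-\lambda_t$. A closing round adds $2s\ln(1-1/N)\ge-2s/(N-1)$, and also adds $g_t$ unless $s$ is skipped. By Lemma 2 the final value is at most $3.4\gamma s$. We bound $g_t$ by $s$ in the skipped rounds and in the last round. The interval then contributes at most

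$$3.4\gamma s+2.2s+(7\gamma+1)s$$

plus the shifts of its ordinary rounds. Together with the first interval, this is at most $12\gamma s$ plus those shifts.

*Rounds with $s\le c_t$.* Consider one stage with cap $c\ge s$. If $s<2^{-N}c$, the stage contributes at most $c$, because the phase has fewer than $2^N$ rounds.

Otherwise $s$ is active, $\eta_s=1/(2c)$, and $W_s=1$ at the start of the stage. The inequality $[r]_s\le[r]_c+(-r-s)_+$ gives $y_t^s\le z_t^s+e_t^s$. By concavity of the logarithm, $h_s\le h_c$ on $[-s,s]$. Moreover, $h_c$ is increasing and $2$-Lipschitz on $[-c,c]$. Therefore

$$g_t\le h_c(z_t^s)+2e_t^s .$$

Every round of the stage before the last is ordinary and adds $h_c(z_t^s)-\lambda_t$ to $2c\ln W_s$. This quantity never exceeds $3.4\gamma c$, and the last round has $g_t\le c$. So the stage contributes at most $4\gamma c$, plus the shifts of its ordinary rounds, plus twice its sum of $e_t^s$.

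*Adding the intervals.* Including all the shifts, we obtain

$$\sum_tg_t\le12\gamma s+10\gamma\bar c+2\sum_te_t^s.\tag{8}$$

*Bounding the last cap.* We claim that

$$10\gamma\bar c\le20\gamma s+20\sum_t\delta_t(s)+\sum_tM_t/t^4.\tag{9}$$

This is clear if $\bar c\le2s$. Otherwise $\bar c$ was set in a closing round $t$ with cap $c$, by rounding up $v=\max\{2c,J_t,2^{-N}M_t\}$. One of three cases applies.

1. If $v=2^{-N}M_t$, then $\bar c=v$. As $t\le2^{N/8}$, we get $10\gamma\bar c\le2^{-N/2}M_t\le M_t/t^4$.
2. If $v=J_t>2c$, then $J_t>\bar c/2>s$. Hence $10\gamma\bar c\le20\gamma J_t\le20\delta_t(s)$.
3. If $v=2c>2^{-N}M_t$, then $M_t\le2^Nc$, because $M_t\in\mathcal G\cup\{0\}$. So the round was closing because the shifts of its stage, including $\lambda_t$, exceeded $\gamma c$. Since $c=\bar c/2>s$, each of these shifts satisfies $\lambda_u\le\delta_u(s)$. Hence $10\gamma\bar c=20\gamma c\le20\sum_u\delta_u(s)$.

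*Adding the phases.* Let $\gamma_j$ and $N_j$ be the parameters of phase $j$. If round $T$ lies in phase $i\ge1$, then $T>2^{N_{i-1}/8}$, so $\gamma_{i-1}\le L_T$. Thus $\sum_{j\le i}\gamma_j\le4\gamma_{i-1}\le4L_T$. For $i=0$ the sum is $4\le4L_T$. Summing (8) and (9) over the phases proves the lemma. ∎

**Proof of Theorem 5.** Lemmas 1 and 4 give

$$R_T^\rho\le\sum_t\mathbb E_\rho[\psi_s(r_t)]+2s\Gamma_T^\rho+\sum_t\bigl(20\delta_t(s)+2e_t^s\bigr)+\varepsilon_T.\tag{10}$$

Lemma 3 gives $\delta_t(s)\le\tau_t(s)$. Inequality (6) and $e_t^s\le b_t$ give $e_t^s\le\tau_t(s)$. ∎

## Appendix B. Proofs of Section 3

We use the following tuning fact. For $V\ge0$ and $\Gamma,u>0$, there is an $s\in\mathcal G$ with $s\ge u$ and

$$\frac{2V}{5s}+2s\Gamma\le2\sqrt{V\Gamma}+4u\Gamma.\tag{11}$$

To see this, let $v=\sqrt{V/(10\Gamma)}$ and take the least $s\in\mathcal G$ with $s\ge\max\{u,v\}$. If $v\ge u$, then $s\in[v,2v]$. The left side of (11) is convex in $s$ and equals $6\sqrt{V\Gamma/10}$ at both endpoints. If $v<u$, then $s<2u$, and the left side is at most $4\sqrt{V\Gamma/10}+4u\Gamma$.

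**Proof of Corollary 7.** We may assume $B_T>0$. Let $m=\lceil\Gamma\rceil$ and apply (11) with $u=H_m/m$. Fewer than $m$ rounds have $b_t>u$, so $\sum_t\tau_t(s)\le H_m$. Also $4u\Gamma\le4H_m$ and $\varepsilon_T\le2H_m$. Theorem 5 now gives the first bound. For the second, take $u=B_T$, so that every $\tau_t(s)$ vanishes. ∎

**Proof of Corollary 8.** Write $\alpha'=\alpha/(\alpha-1)$. By Jensen's inequality and (3), every distribution $\mu$ determined before round $t$ satisfies

$$\mathbb E_{t-1}\bigl(\mathbb E_\mu|r_t|\bigr)^\alpha\le\mathbb E_{t-1}\mathbb E_\mu|r_t|^\alpha\le\sigma^\alpha.\tag{12}$$

This applies to $p_t$, $q_t^s$, $\mu_t^v$ and $\nu_t$. Fix $u\in\mathcal G$. We repeatedly use $x\mathbf 1\{x>u\}\le x^\alpha u^{1-\alpha}$ for $x\ge0$.

*The master's tails.* If $c_t=0$, then $\delta_t(u)=\lambda_t=0$. Otherwise, put $X_t=\mathbb E_{\nu_t}[(r_t)_+]$. Parts (a) and (c) of Lemma 3 give

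$$\delta_t(u)\le4\,\mathbb E_{p_t}[(-r_t-u)_+]+(\lambda_t-u)_++X_t\mathbf 1\{X_t>u\}.$$

By part (b), (12) and Markov's inequality, $\mathbb P(\lambda_t>v)\le(\sigma/v)^\alpha$. Integrating over $v>u$ bounds the expectation of the middle term, and (12) bounds the other two. We obtain

$$\mathbb E\,\delta_t(u)\le\Bigl(4+\frac1{\alpha-1}+1\Bigr)\sigma^\alpha u^{1-\alpha}\le5\alpha'\sigma^\alpha u^{1-\alpha}.$$

*The workers' tails.* Summing over the grid points $s\ge u$,

$$\mathbb E\sum_{s\ge u}e_t^s\le\frac{\sigma^\alpha u^{1-\alpha}}{1-2^{1-\alpha}}\le2\alpha'\sigma^\alpha u^{1-\alpha}.$$

*The start-up term.* A union bound over the grid and (12) give

$$\mathbb P(M_t>vt^2)\le\sum_{s>vt^2}(\sigma t^2/s)^\alpha\le2(\sigma/v)^\alpha .$$

Hence $\mathbb E M_t/t^2\le\sigma+2\sigma/(\alpha-1)\le2\alpha'\sigma$, and

$$\mathbb E\,\varepsilon_T\le4\alpha'\sigma.\tag{13}$$

*Tuning.* Let $F=\sigma T^{1/\alpha}\Gamma^{1-1/\alpha}\ge\sigma$, and choose $u\in\mathcal G$ with $F\le u\Gamma<2F$. Then $T\sigma^\alpha u^{1-\alpha}\le F$. For each $\rho$, apply (10) at the scale $s\ge u$ supplied by (11). As $\delta_t(s)$ is nonincreasing in $s$,

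$$R_T^\rho-2\sqrt{V_T^\rho\Gamma}\le4u\Gamma+\sum_t\Bigl(20\delta_t(u)+2\sum_{s'\ge u}e_t^{s'}\Bigr)+\varepsilon_T .$$

The right side does not depend on $\rho$, and its expectation is at most $(8+100+4+4)\alpha'F$.

For the second statement, apply (10) with $s=u$. When $\alpha\le2$ we have $\psi_u(x)\le|x|^\alpha u^{1-\alpha}$. For fixed $\rho$, the first two terms of (10) therefore have expectation at most $F+4F$. The others are bounded as before. ∎

**Proof of Corollary 9.** Let $\sigma_0=B_*^{1/(2-\beta)}$. Condition (4) and Jensen's inequality give $\mathbb E_{t-1}[x_t^k]\le\sigma_0$, and hence $\mathbb E_{t-1}[(x_t^k)^2]\le\sigma_0^2$. So (3) holds with $\alpha=2$ and $\sigma=2\sigma_0$, and (13) gives $\mathbb E\,\varepsilon_T\le16\sigma_0$.

Fix $s\in\mathcal G$ and define

$$R=\mathbb E\sum_t\mathbb E_{p_t}[x_t],\qquad R'=\mathbb E\sum_t\mathbb E_{q_t^s}[x_t],\qquad U=\mathbb E\sum_t\bigl(\mathbb E_{p_t}[x_t^2]+\mathbb E_{q_t^s}[x_t^2]\bigr).$$

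These are finite and nonnegative, and $R=\mathbb E R_T^{k^*}$. Put $Y=R+R'$. By (4) and concavity, $U\le2B_*T^{1-\beta}Y^\beta$.

Since $r_t^k=\mathbb E_{p_t}[x_t]-x_t^k$, we have

$$(r_t^{k^*})^2\le\mathbb E_{p_t}[x_t^2],\qquad\mathbb E_{p_t}[r_t^2]\le\mathbb E_{p_t}[x_t^2],\qquad\mathbb E_{q_t^s}[r_t^2]\le2\mathbb E_{p_t}[x_t^2]+2\mathbb E_{q_t^s}[x_t^2].$$

Theorem 5 therefore gives $R\le2s\Gamma+67U/s+16\sigma_0$.

To bound $R'$, note that $h_s(y_t^s)\le y_t^s\le\mathbb E_{q_t^s}[r_t]+e_t^s$. By (6), $\mathbb E\sum_te_t^s\le U/(2s)$. Lemma 1 now yields

$$R\le\frac{2U}{5s}+2s\Gamma+(R-R')+\frac U{2s},$$

so $R'\le2s\Gamma+U/s$.

Let $F=(B_*\Gamma T^{1-\beta})^{1/(2-\beta)}\ge\sigma_0$. Adding the bounds on $R$ and $R'$ gives

$$Y\le4s\Gamma+\frac{136\,F^{2-\beta}Y^\beta}{s\Gamma}+16F .$$

Choose $s$ with $272F\le s\Gamma<544F$. The middle term is then at most $\frac12F^{1-\beta}Y^\beta\le\frac12(F+Y)$. Hence $R\le Y=O(F)$. ∎

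## Appendix C. Proofs of Section 4

**Proof of Theorem 10.** Let $\omega=50A^2/S\le1/2$, $n=\lceil S^2\rceil\le m^2$ and $\zeta=S/(4n)\le1/(4S)$. Expert $0$ always has loss $0$. The other experts all start *alive*. With $w_t=1-p_t^0$, the adversary acts as follows.

- If $w_t\le\omega$, every expert other than $0$ gets loss $-\zeta$. We call this a *quiet* round.
- If $w_t>\omega$, the round is *exceptional*. In the $i$-th such round, the half of the alive experts with the largest weights die. All dead experts get loss $a_i$, and the remaining alive experts get loss $0$.

The game stops after $n$ quiet rounds or $m$ exceptional rounds, whichever comes first. At least one expert $k$ is then alive. The length is at most $2m^2$, and the claims about the ranges hold because $n\zeta=S/4$.

Let $X$ be the sum of $w_ta_i$ over the exceptional rounds. In such a round, $r_t^0=r_t^k\in[w_ta_i/2,w_ta_i]$ and $\mathbb E_{p_t}[r_t^2]\le w_ta_i^2$. In a quiet round, $r_t^0\ge-\omega\zeta$, $r_t^k\ge\zeta/2$ and $b_t\le\zeta$. As $n\zeta^2\le1/16$, we obtain

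$$R_T^0\ge X/2-12.5A^2,\qquad\max\{V_T^0,V_T^k,\bar V_T\}\le X+1/16,\qquad B_T\le1 .$$

Assumption (5) and the AM–GM inequality give

$$X/2-12.5A^2\le A\sqrt{2X+1}+A\le\frac{2X+1}{16}+4A^2+A .$$

Hence $X\le47A^2$. If all $m$ exceptional rounds had occurred, we would have $X>\omega S=50A^2$. So all $n$ quiet rounds occurred, and $R_T^k\ge n\zeta/2=S/8$. Finally, $V_T^k+\bar V_T\le2X+1/8\le100A^2$. ∎

**Proof of Theorem 11.** Let $m=\lceil4T/\log_2K\rceil$. The assumptions give $4\le m\le T/2$ and $m\le5T/\log_2K$. Put $a=\sigma(m/2)^{1/\alpha}$.

All experts start alive. In round $t$, call an alive expert *light* if $p_t^k\le1/(2m)$. Sort the light experts by decreasing weight and deal them cyclically into $m$ groups. The sizes of the groups differ by at most one, and their total weights differ by at most $1/(2m)$.

Choose one group uniformly at random and give its members loss $a$. The other light experts get loss $0$, and only they remain alive. Every expert that is not light, including the dead ones, gets loss $a/m$.

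The losses are nonnegative and satisfy $\mathbb E_{t-1}(l_t^k)^\alpha\le a^\alpha/m$. So $\mathbb E_{t-1}|l_t^j-l_t^k|^\alpha\le2a^\alpha/m=\sigma^\alpha$, which is (3). The weight of each group is within $1/(2m)$ of the average group weight. Hence the learner's loss always lies in $[a/(2m),3a/(2m)]$.

At most $2m$ alive experts fail to be light. The number $n_t$ of experts alive after round $t$ therefore satisfies

$$n_t\ge(1-1/m)(n_{t-1}-2m)-1\ge(1-1/m)n_{t-1}-2m .$$

Using $1-1/m\ge4^{-1/m}$, we find $n_T\ge4^{-T/m}K-2m^2\ge\sqrt K-T^2/2>0$.

A surviving expert $k$ has zero loss in every round. Thus

$$R_T^k\ge\frac{Ta}{2m}\ge\frac{\sigma T}4\,m^{1/\alpha-1}\ge\frac1{20}\,\sigma T^{1/\alpha}(\log_2K)^{1-1/\alpha},$$

and $V_T^k\le\frac{3a}{2m}R_T^k\le3(R_T^k)^2/T$. ∎
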